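# Outer Inverses of Proportional Rank for Newton-like Methods in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ equations $F(x)+G(x)=0$ in $n$ unknowns. In the maximum norm, let $F$ have a bounded Lipschitz derivative and let $G$ be a contraction. Suppose that each equation, as a scalar equation in its own unknown, satisfies the Kantorovich condition with common constants and a fixed margin. We prove that the Newton-like method with a suitable outer inverse then solves a fraction of the original equations that does not depend on $n$. The Jacobian may be singular, and the Kantorovich number $h$ of the system may be arbitrarily large. With the other constants fixed, the fraction is at least $\exp(-O(h^2))$, and this order is optimal. If $F$ has a bounded holomorphic extension to a larger polydisc, all the equations can be divided into a bounded number of subsystems, each of which the method solves separately. These results are nonlinear counterparts, in the maximum norm, of restricted invertibility and paving.

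**AMS (MOS) Subject Classification Codes:** 65H10, 65J15, 47J07, 46B07

**Keywords:** Newton-like method, outer inverse, convergence domain, majorizing sequence, restricted invertibility, paving.

## 1. Introduction

This paper deals with systems
$$F(x)+G(x)=0 \tag{1.1}$$
of $n$ equations in $n$ real unknowns, where $F$ is differentiable and $G$ is only Lipschitz continuous. Vectors carry the maximum norm and matrices the induced norm. Operators between Banach spaces are treated by restriction in Section 3.

An outer inverse of $A$ is an operator $A^\#$ with $A^\#AA^\#=A^\#$. Given a point $x^0$ and an outer inverse $A^\#$ of $F'(x^0)$, we study the Newton-like method
$$x^{k+1}=x^k-F'(x^k)^\#\,\big(F(x^k)+G(x^k)\big),\qquad k=0,1,2,\dots \tag{1.2}$$
Here $F'(x)^\#$ is the outer inverse of $F'(x)$ with the same range and null space as $A^\#$. The method aims at the projected equation $A^\#(F(x)+G(x))=0$.

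Nashed and Chen [12] extended the Kantorovich theorem [10] to outer inverses. Nondifferentiable terms were treated by Zabrejko and Nguen [15] and by Chen and Yamamoto [7]. Argyros and George [1] combined the two settings and enlarged the convergence domain by means of finer majorizing sequences. Local results with adaptively chosen or truncated inverses are due to Chen, Nashed and Qi [6] and to Zeng [16].

The semilocal theorems take the inverse as given and require a product of the residual and Lipschitz constants to be small. They leave open whether a useful outer inverse exists when this product is large for the whole system. Rank alone does not measure usefulness, since an outer inverse that annihilates the initial residual has nothing left to solve. We therefore ask how many of the *original* equations method (1.2) can be made to solve.

For $\sigma\subset\{1,\dots,n\}$, let $P_\sigma:\mathbb R^n\to\mathbb R^\sigma$ be the restriction and $E_\sigma$ the extension by zero. Whenever it is defined,
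$$F'(x)^\#_\sigma=E_\sigma\big(P_\sigma F'(x)E_\sigma\big)^{-1}P_\sigma \tag{1.3}$$
is an outer inverse of rank $|\sigma|$. Its projected equation consists of the equations of (1.1) with index in $\sigma$.

Scale the equations so that $F'(x^0)$ has unit diagonal. Let $K$ and $\mu$ be Lipschitz constants of $F'$ and $G$, let $\eta$ bound the initial residual, and put $h=K\eta$. Our only smallness assumption is
$$\mu<1,\qquad 2L\eta<(1-\mu)^2,$$
where $L$ is a Lipschitz constant for the derivatives of the $n$ scalar functions $t\mapsto F_i(x^0+te_i)$. We prove the following.

- Method (1.2) converges for a set $\sigma$ with $|\sigma|\ge cn$. The number $c>0$ depends only on $h$, on a bound for $\|F'(x^0)\|$ and on the margin in the smallness assumption (Theorem 2). Such a set can be found by random sampling.
- If $F$ has a bounded holomorphic extension to a larger polydisc, a bounded number of such sets cover all the equations (Theorems 1 and 2).
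- When $G=0$, $L=0$ and $F'(x^0)=I$, the best possible fraction is $\exp(-\Theta(h^2))$. For the mere existence of a solution of a subsystem it is $\exp(-\Theta(h))$ (Theorem 4).

We do not claim to solve the whole system, which may be inconsistent under these hypotheses. Our constants are explicit in the Lipschitz case, but they are too large for numerical use.

The linear models for these results are the restricted invertibility theorem of Bourgain and Tzafriri [4] and the paving theorem of Marcus, Spielman and Srivastava [11]. For the elementary linear case of the maximum norm, see [3, 5]. Those theorems concern a single matrix. Here one set $\sigma$ must serve all the matrices $F'(x)$, with $x$ ranging over a cube of dimension $|\sigma|$. To our knowledge, no such dimension-free result has been given for nonlinear systems.

Our main analytic tool, Lemma 2, is a quantitative form of a lemma of Hájek on smooth functions on $c_0$ [8, 9]. The halving device in its proof goes back to Wells [14]. Other borrowed arguments are credited where they occur.

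Section 2 gives the semilocal and local analysis. Section 3 contains special cases, the optimality theorem and examples.

## 2. Semilocal convergence analysis

We begin with three auxiliary results. The first describes a majorizing sequence of a standard type; compare [1, 7].

**Lemma 1.** *Let $\eta,\varepsilon>0$ and $L,\mu\ge0$ satisfy*
$$b:=1-\mu-3\varepsilon>0,\qquad 2L\eta\le b^2. \tag{2.1}$$
*Put $f(t)=\frac L2t^2-bt+\eta$ and*
$$t^*=\frac{2\eta}{b+\sqrt{b^2-2L\eta}},\qquad t_0=0,\qquad t_{k+1}=t_k+\frac{f(t_k)}{1-\varepsilon-Lt_k}.$$
*Then $Lt^*\le b$, the sequence $\{t_k\}$ increases to $t^*$, and*
$$f(t_{k+1})=\tfrac L2(t_{k+1}-t_k)^2+(\mu+2\varepsilon)(t_{k+1}-t_k). \tag{2.2}$$

**Proof.** The number $t^*$ is the smallest zero of the convex function $f$, so $f'(t^*)=Lt^*-b\le0$. For $0\le t<t^*$, convexity gives
$$0<f(t)\le(b-Lt)(t^*-t)<(1-\varepsilon-Lt)(t^*-t).$$
Hence $t_k<t_{k+1}<t^*$, and the limit is a zero of $f$. Identity (2.2) is the Taylor expansion of $f$ at $t_k$. ∎

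For a scalar function $g$, the norm of the derivative is $\|g'(x)\|=\sum_j|\partial_jg(x)|$. The next lemma shows that a smooth function on a cube cannot bend in the same direction along many axes.

**Lemma 2.** *Let $N=2^m$ with $m\ge1$. Let $g:[-1,1]^N\to\mathbb R$ have a $\Lambda$-Lipschitz derivative, with $g(0)=0$ and $g'(0)=0$. Then*
$$\Big|\frac1N\sum_{l=1}^Ng(e_l)\Big|\le\frac{2\Lambda}m .$$

**Proof.** Averaging $g$ over all permutations of the coordinates preserves the hypotheses. We may therefore assume that $g$ is symmetric and estimate $g(e_1)$.

Let $\bar x$ arise from $x$ by replacing the coordinates in a set $S$ by their mean. By symmetry, the numbers $\partial_lg(\bar x)$, $l\in S$, are equal. Thus $g'(\bar x)(x-\bar x)=0$, and
$$|g(x)-g(\bar x)|\le\tfrac\Lambda2\|x-\bar x\|^2. \tag{2.3}$$

Put $s=1/m$ and $\lambda_j=1-js$. Define $z$ by $z_1=1$ and $z_l=\lambda_j$ for $2^{j-1}<l\le2^j$, $1\le j\le m$. Since $\sum_{i=1}^j2^{i-1}(j-i)=2^j-1-j$, the means of $z$ over $\{1,\dots,2^j\}$ and over $\{2,\dots,2^j\}$ are, respectively,
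$$\lambda_j+s(1-2^{-j})\qquad\text{and}\qquad\lambda_j+s\Big(1-\frac j{2^j-1}\Big).$$
In both cases the excess over $\lambda_j$ lies in $[0,s]$ and is nondecreasing in $j$. Consequently, each averaging step below moves every coordinate by at most $s$.

Starting from $z$, average successively over $\{1,\dots,2^j\}$ for $j=1,\dots,m$. The final vector has norm at most $s$, so $|g|\le\Lambda s^2/2$ there. By (2.3),
$$|g(z)|\le(m+1)\Lambda s^2/2 .$$

Starting again from $z$, average successively over $\{2,\dots,2^j\}$ for $j=2,\dots,m$. The final vector is within $s$ of $e_1$. Since $\|g'\|\le\Lambda$ on the cube,
$$|g(z)-g(e_1)|\le(m-1)\Lambda s^2/2+\Lambda s .$$
The two bounds add up to $2\Lambda/m$. ∎

The third lemma is needed only for analytic systems. Call a random vector $X$ *$\delta$-sparse* if it takes finitely many values in the closed unit polydisc of $\mathbb C^n$ and $\Pr(X_j\ne0)\le\delta$ for every $j$. Its coordinates need not be independent.

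Let $\omega_d(\delta)\le1$ be the supremum of $\mathbb E|P(X)|$ over all $n$, all $\delta$-sparse $X$, and all homogeneous polynomials $P$ of degree $d$ with $|P|\le1$ on the unit polydisc.

**Lemma 3.** *For every $d\ge1$, $\omega_d(\delta)\to0$ as $\delta\to0$.*

For $d=2$ this also follows from Grothendieck's inequality [13]. The averaging over roots of unity used below is that of Aron and Globevnik [2].

**Proof.** The moduli of the coefficients of an admissible linear form add up to at most one, so $\omega_1(\delta)\le\delta$. For $d\ge2$ we show that, for every integer $N\ge2$,
$$\omega_d(\delta)\le\frac{5^d}N+N2^d\sum_{j=1}^{d-1}\omega_j(\delta). \tag{2.4}$$
The lemma then follows by induction on $d$, letting first $\delta\to0$ and then $N\to\infty$.

Put $\zeta=\exp\big(\pi\sqrt{-1}/(2d)\big)$. Then $\zeta^d+\bar\zeta^{\,d}=0$ and $|1-\zeta|\le2\sin(\pi/8)<4/5$. Let $X^1,\dots,X^N$ be independent copies of $X$, and let $\chi^l$ be the indicator vector of the support of $X^l$. Let $\zeta_1,\dots,\zeta_N$ be uniform on $\{\zeta,\bar\zeta\}$, independent of each other and of the $X^l$. With products taken coordinatewise, set
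$$Y^k=X^k\prod_{l\ne k}(1-\zeta_l\chi^l).$$
If a coordinate $j$ lies in exactly $c\ge1$ of the supports, then $\sum_k|Y^k_j|\le c\,(4/5)^{c-1}\le5$.

Fix the $Y^k$ and choose unimodular numbers $c_k$ with $c_k^dP(Y^k)=|P(Y^k)|$. Let $\xi_k$ be independent uniform $d$-th roots of unity. A monomial of degree $d$ in the $\xi_k$ has mean zero unless it is some $\xi_k^d$. Hence
$$\sum_k|P(Y^k)|=\mathbb E_\xi\,P\Big(\sum_k\xi_kc_kY^k\Big)\le5^d .$$
By symmetry, $\mathbb E|P(Y^1)|\le5^d/N$.

It remains to compare $P(Y^1)$ with $P(X^1)$. For $v$ in the unit polydisc, write
$$P(v+w)=P(v)+\sum_{j=1}^{d-1}P_{v,j}(w)+P(w),$$
with $P_{v,j}$ homogeneous of degree $j$. Cauchy's estimate gives $|P_{v,j}|\le2^d$ on the unit polydisc.

Put $V_1=X^1$, and for $2\le l\le N$ put $W_l=-\zeta_l\chi^lV_{l-1}$ and $V_l=V_{l-1}+W_l$. All the $V_l$ lie in the unit polydisc, and $V_N=Y^1$. Therefore
$$P(Y^1)-P(X^1)=\sum_{l=2}^N\sum_{j=1}^{d-1}P_{V_{l-1},j}(W_l)+\sum_{l=2}^N(-\zeta_l)^dP(\chi^lV_{l-1}).$$

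Average this identity over the $\zeta_l$, with the $X^l$ fixed. The last sum disappears, because $V_{l-1}$ does not depend on $\zeta_l$. Conditionally on $V_{l-1}$ and $\zeta_l$, the vector $W_l$ is $\delta$-sparse, so $\mathbb E|P_{V_{l-1},j}(W_l)|\le2^d\omega_j(\delta)$. Taking moduli and expectations gives (2.4). ∎

We now return to system (1.1). Let $\overline U(x,R)$ denote the closed ball with center $x$ and radius $R>0$. We use the following condition, in which nothing is required to be small.

**(C1)** $F$ is continuously differentiable on $\overline U(x^0,R)$, $\partial_iF_i(x^0)=1$ for all $i$, and
$$\|F'(x^0)-I\|\le M,\qquad\|F'(x)-F'(y)\|\le K\|x-y\|\quad\text{on }\overline U(x^0,R).$$

For analytic systems we add:

**(A)** For some $\lambda>1$ and $B>0$, $F$ extends holomorphically to $\{z\in\mathbb C^n:\|z-x^0\|<\lambda R\}$, and $\|F(z)-F(x^0)\|\le BR$ there.

Put
$$\varphi_i(t)=F_i(x^0+te_i),\qquad Q_\sigma=\{x\in\overline U(x^0,R):x_j=x^0_j\text{ for }j\notin\sigma\}.$$
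Fix $\varepsilon>0$. An index $i\in\sigma$ is *decoupled in $\sigma$* if
$$|\partial_iF_i(x)-\varphi_i'(x_i-x^0_i)|+\sum_{j\in\sigma\setminus\{i\}}|\partial_jF_i(x)|\le\varepsilon\qquad\text{for all }x\in Q_\sigma. \tag{2.5}$$
Equivalently, $F_i(x)-\varphi_i(x_i-x_i^0)$ is $\varepsilon$-Lipschitz on $Q_\sigma$. Such an index remains decoupled in every subset of $\sigma$ that contains it. The set $\sigma$ is *decoupled* if all its elements are decoupled in it.

Finally, define
$$\kappa=\max\{1,KR/\varepsilon\},\qquad r_0=3^{\lceil192\kappa^2\rceil}+\lceil2M/\varepsilon\rceil. \tag{2.6}$$

**Lemma 4.** *Assume (C1) with $x^0=0$. Fix $i$ and a family of pairwise disjoint sets $S$ not containing $i$. Put*
$$D(x)=F_i(x)-\varphi_i(x_i)-\sum_{j\ne i}\partial_jF_i(0)\,x_j .$$

*(a) For every integer $m\ge1$, all but at most $m(2^{m+1}+m)$ of the sets $S$ satisfy $|D|\le4KR^2/m$ on $Q_{S\cup\{i\}}$.*

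*(b) For all but at most $r_0$ of the sets $S$, the index $i$ is decoupled in $S\cup\{i\}$.*

**Proof.** (a) Divide $[-R,R]$ into $m$ equal intervals, and let $t$ be one of their midpoints. For $z\in\overline U(0,R)$ with $z_i=0$, we have
$$D(te_i+z)=\rho(z)+\big(F_i'(te_i)-F_i'(0)\big)z,$$
where
$$\rho(z)=F_i(te_i+z)-F_i(te_i)-F_i'(te_i)z .$$

The row $F_i'(te_i)-F_i'(0)$ has absolute sum at most $KR$. Hence, for all but at most $m$ sets $S$, the linear term is bounded by $KR^2/m$ on $Q_S$.

Suppose that $2^m$ different sets $S_l$ carried vectors $z^l\in Q_{S_l}$ with $\rho(z^l)>2KR^2/m$. Their supports are disjoint, so $\|\sum_l\theta_lz^l\|\le R\|\theta\|$. The function $g(\theta)=\rho(\sum_l\theta_lz^l)$ would then contradict Lemma 2 with $\Lambda=KR^2$. The same argument applies to $-\rho$.

Thus, after discarding at most $2^{m+1}+m$ sets for each of the $m$ midpoints, we have $|D(te_i+z)|\le3KR^2/m$ for every midpoint $t$ and every $z\in Q_S$. Finally,
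$$|\partial_iD(x)|=|\partial_iF_i(x)-\partial_iF_i(x_ie_i)|\le KR.$$
Moving $x_i$ to the nearest midpoint therefore changes $D$ by at most $KR^2/m$. This proves (a).

(b) Increasing $K$ if necessary, assume $KR/\varepsilon=\kappa$. Take $m=\lceil192\kappa^2\rceil$, so that $m(2^{m+1}+m)\le3^m$. By (a), all but at most $3^m$ sets $S$ satisfy $|D|\le\gamma:=\varepsilon^2/(48K)$ on $Q=Q_{S\cup\{i\}}$.

Put $\tau=\varepsilon/(12K)<R$. Let $x\in Q$, and let $v$ be supported in $S\cup\{i\}$ with $\|v\|\le1$. With $x'=(1-\tau/R)x$, the points $x'\pm\tau v$ lie in $Q$. Since $D'$ is $2K$-Lipschitz, a central difference gives $|D'(x')v|\le\gamma/\tau+K\tau$. As $\|x-x'\|\le\tau$, it follows that
$$|D'(x)v|\le\gamma/\tau+3K\tau=\varepsilon/2 .$$
Moreover, $\sum_{j\in S}|\partial_jF_i(0)|\le\varepsilon/2$ for all but at most $2M/\varepsilon$ sets $S$. The two estimates together give (2.5). ∎

We can now select the outer inverses.

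**Theorem 1.** *Assume (C1), and let $\varepsilon>0$.*

*(a) For every integer $r\ge1$, there are $r$ disjoint decoupled sets that cover all but at most $r_0n/r$ indices. In particular, there is a decoupled set with $|\sigma|\ge n/(4r_0)$.*

*(b) If (A) also holds, then $\{1,\dots,n\}$ can be partitioned into at most $r_1$ decoupled sets, where $r_1$ depends only on $\lambda$ and $B/\varepsilon$.*

**Proof.** Translate so that $x^0=0$.

(a) Give each index one of $r$ colors, uniformly and independently. Fix $i$ and condition on the colors of all the other indices. By Lemma 4(b), at most $r_0$ choices of color leave $i$ not decoupled in its class. Hence some coloring has at most $r_0n/r$ indices that are not decoupled in their class. Removing them leaves $r$ decoupled sets. For the last assertion take $r=2r_0$.

(b) We may assume $n\ge2$. Put $\theta=\lambda^{-1/2}$ and
$$\Omega(\delta)=\sum_{a\ge0,\ d\ge1}\theta^{a+d}\omega_d(\delta).$$
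By Lemma 3 and dominated convergence, $\Omega(\delta)\to0$ as $\delta\to0$. Fix $\delta>0$ with $B\theta\,\Omega(\delta)/(1-\theta)\le\varepsilon$, and set $r_1=\lceil4/\delta\rceil$.

*Step 1.* We claim that for each $i$ there is a probability measure $\nu_i$ on the indices $j\ne i$ such that $i$ is decoupled in $S\cup\{i\}$ whenever $\nu_i(S)\le\delta$.

The function $u(w)=\big(F_i(Rw/\theta)-F_i(0)\big)/(BR)$ is holomorphic and bounded by one for $\|w\|<1/\theta$. For $z_i=0$, expand
$$u(te_i+z)-u(te_i)=\sum_{a\ge0,\ d\ge1}t^aP_{a,d}(z),$$
with $P_{a,d}$ homogeneous of degree $d$. By Cauchy's estimates, $|P_{a,d}|\le\theta^{a+d}$ on the unit polydisc. Hence $T=\sum|P_{a,d}|$ satisfies $\mathbb E\,T(X)\le\Omega(\delta)$ for every $\delta$-sparse $X$.

Let $\mathcal V$ be the family of sets $S\not\ni i$ that support a vector $z^S$ of the unit polydisc with $T(z^S)>\Omega(\delta)$. If $\mathcal V$ is empty, take any $\nu_i$. Otherwise, the minimax theorem gives
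$$\max_\nu\ \min_{S\in\mathcal V}\nu(S)=\min_\pi\ \max_j\ \pi\{S:j\in S\},$$
where $\nu$ and $\pi$ range over probability measures on the indices $j\ne i$ and on $\mathcal V$. If the common value were at most $\delta$, then $z^S$, with $S$ drawn from an optimal $\pi$, would be $\delta$-sparse and have $\mathbb E\,T(z^S)>\Omega(\delta)$. This is impossible. So some $\nu_i$ gives mass greater than $\delta$ to every member of $\mathcal V$.

Now let $\nu_i(S)\le\delta$. Then $|u(w)-u(w_ie_i)|\le\Omega(\delta)$ for all $w$ in the unit polydisc that are supported in $S\cup\{i\}$. By Cauchy's estimate, the derivative of this function of the coordinates in $S\cup\{i\}$ has norm at most $\Omega(\delta)/(1-\theta)$ for $\|w\|\le\theta$. Returning to $F_i$ and $x$ multiplies this bound by $B\theta$. This gives (2.5) and proves the claim.

*Step 2.* We now apply the known paving argument for nonnegative matrices; see [3] and the proof due to Ball in [5]. Put
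$$a_{ii}=0,\qquad a_{ij}=\frac{\nu_i(\{j\})}2+\frac1{2(n-1)}\quad(j\ne i).$$
This stochastic matrix is irreducible, so it has a positive stationary vector $(p_i)$. The symmetric weights $w_{ij}=p_ia_{ij}+p_ja_{ji}$ satisfy $\sum_jw_{ij}=2p_i$.

Choose a partition into $r_1$ classes that minimizes the total weight of pairs lying in the same class. Moving a single index cannot lower this weight. Hence the class $\sigma$ of $i$ satisfies
$$\tfrac12p_i\,\nu_i(\sigma\setminus\{i\})\le\sum_{j\in\sigma}w_{ij}\le2p_i/r_1 .$$
Thus $\nu_i(\sigma\setminus\{i\})\le\delta$ for every $i$, and Step 1 shows that all the classes are decoupled. ∎

For the semilocal theorem we need two more conditions.

**(C2)** For all $i$, all $s,t\in[-R,R]$ and all $x,y\in\overline U(x^0,R)$,
$$|\varphi_i'(s)-\varphi_i'(t)|\le L|s-t|,\qquad\|G(x)-G(y)\|\le\mu\|x-y\| .$$

**(C3)** $\|F(x^0)+G(x^0)\|\le\eta$, the hypotheses of Lemma 1 hold, and $t^*\le R$.

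**Theorem 2.** *Assume (C1)–(C3), and let $\sigma$ be a nonempty decoupled set. Then method (1.2) with the outer inverses (1.3) is well defined and remains in $Q_\sigma\cap\overline U(x^0,t^*)$. It converges to the only point $x^*$ of this set that satisfies*
$$F_i(x^*)+G_i(x^*)=0\qquad\text{for all }i\in\sigma .$$
*Moreover,*
$$\|x^k-x^*\|\le t^*-t_k,\qquad\|x^{k+1}-x^*\|\le\frac{\frac K2\|x^k-x^*\|+\mu}{\mu+2\varepsilon}\,\|x^k-x^*\| . \tag{2.7}$$

*In particular, these conclusions hold for an outer inverse of rank at least $n/(4r_0)$, with $r_0$ given by (2.6). If (A) also holds, they hold for every block of a partition of all $n$ equations into at most $r_1$ blocks. These choices depend only on $F$, $x^0$, $R$ and $\varepsilon$.*

**Proof.** Say that an index $i\in\sigma$ *passes at step $k$* if
$$\sum_{j\in\sigma}|\partial_jF_i(x^k)-\delta_{ij}|\le\varepsilon+Lt_k\qquad\text{and}\qquad|F_i(x^k)+G_i(x^k)|\le f(t_k). \tag{2.8}$$
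If every index of $\sigma$ passes at step $k$, the Banach lemma shows that (1.3) exists at $x^k$, with
$$\|F'(x^k)_\sigma^\#\|\le\frac1{1-\varepsilon-Lt_k}\le\frac1{\mu+2\varepsilon},\qquad\|x^{k+1}-x^k\|\le t_{k+1}-t_k . \tag{2.9}$$

A decoupled index passes at step $0$. Suppose that all indices pass at steps $0,\dots,k$. Then $x^{k+1}\in Q_\sigma$ and $\|x^{k+1}-x^0\|\le t_{k+1}$. We show that every decoupled index $i$ passes at step $k+1$.

The first inequality of (2.8) follows from (2.5), (C2) and $\varphi_i'(0)=1$. For the second, put $d=x^{k+1}-x^k$. By the definition of the step,
$$F_i(x^{k+1})+G_i(x^{k+1})=\big[F_i(x^{k+1})-F_i(x^k)-F_i'(x^k)d\big]+\big[G_i(x^{k+1})-G_i(x^k)\big].$$
On $Q_\sigma$, the function $F_i$ is the sum of $\varphi_i(x_i-x_i^0)$ and an $\varepsilon$-Lipschitz function. The right side is therefore at most
$$\tfrac L2\|d\|^2+(2\varepsilon+\mu)\|d\|\le f(t_{k+1})$$
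in modulus, by (2.2) and (2.9).

Since $\sigma$ is decoupled, all indices pass at all steps. By (2.9), the iterates converge to a point $x^*$, and the first estimate in (2.7) holds. Since $f(t_k)\to0$, the point $x^*$ solves the equations with index in $\sigma$. The second estimate follows from (2.9) and the identity
$$x^{k+1}-x^*=F'(x^k)^\#_\sigma\big[F(x^*)-F(x^k)-F'(x^k)(x^*-x^k)+G(x^*)-G(x^k)\big].$$

For uniqueness, let $x,y\in Q_\sigma\cap\overline U(x^0,t^*)$, and choose $i\in\sigma$ with $|x_i-y_i|=\|x-y\|$. Then
$$|(F_i+G_i)(x)-(F_i+G_i)(y)|\ge(1-Lt^*-\varepsilon-\mu)\|x-y\|\ge2\varepsilon\|x-y\| .$$
The remaining assertions follow from Theorem 1. ∎

**Remarks.** (a) One may take $R=t^*\le2\eta/b$. Then $\kappa\le\max\{1,2h/(b\varepsilon)\}$, so the guaranteed fraction is $\exp(-O(h^2))$ as $h\to\infty$ with $b$, $\varepsilon$ and $M$ fixed. If $\mu=0$, the convergence is quadratic.

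(b) It is not necessary to verify (2.5) on a cube. Put each index into $\sigma$ independently with probability $1/(2r_0)$, and run (1.2). Whenever some indices fail test (2.8), delete them and restart from $x^0$.

The proof of Theorem 2 shows that an index decoupled in the initial set is never deleted. By the proof of Theorem 1(a), the expected number of such indices is at least $n/(4r_0)$. There are at most $|\sigma|$ restarts. The last run passes every test, so it converges to a solution of the surviving equations and satisfies (2.7).

(c) Repeated application of Theorem 1(a) to the uncovered indices partitions all the equations into at most $2r_0(1+\log_2n)$ decoupled sets. We do not know whether the logarithm can be removed without (A).

The same sets give a local result, in which $L$ replaces $K$ in the radius of convergence.

**Theorem 3.** *Let $x^*$ solve (1.1). Assume (C1) and (C2), with $x^*$ in place of $x^0$ in all the definitions, and let $3LR<2(1-\mu-3\varepsilon)$. If $\sigma$ is a nonempty decoupled set, then method (1.2), (1.3) converges to $x^*$ from every starting point in $Q_\sigma$.*

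**Proof.** For $x^k\in Q_\sigma$ we have $\|F'(x^k)^\#_\sigma\|\le(1-\varepsilon-LR)^{-1}$. The error identity in the preceding proof, together with (2.5), gives
$$\|x^{k+1}-x^*\|\le\frac{LR/2+2\varepsilon+\mu}{1-\varepsilon-LR}\,\|x^k-x^*\| .$$
The factor is less than one, so the iterates stay in $Q_\sigma$ and converge. ∎

## 3. Special cases and applications

**Case 1. Newton's method and the optimal fraction.** Let $\mathcal F(h)$ be the class of systems, in all dimensions, with $G=0$ that satisfy (C1) and (C2) with
$$M=L=0,\qquad\|F(x^0)\|\le\eta,\qquad R=2\eta,\qquad K\eta\le h .$$
Thus each equation is affine along its own axis, and all the difficulty lies in the coupling. We compare two quantities.

- $\rho_N(h)$ is the supremum of the numbers $\rho$ with the following property. For every system in $\mathcal F(h)$ there are a set $\sigma$ with $|\sigma|\ge\rho n$ and an outer inverse $A^\#$ of $F'(x^0)$ such that $A^\#y=0$ implies $P_\sigma y=0$, and (1.2) is well defined and convergent. The outer inverse need not have the form (1.3).
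- $\rho_E(h)$ is the supremum of the numbers $\rho$ such that, for every system in $\mathcal F(h)$, some point of $\overline U(x^0,2\eta)$ satisfies at least $\rho n$ of the equations.

By the Kantorovich theorem, both quantities equal one for $h\le1/2$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $h\ge110$,*
$$e^{-Ch^2}\le\rho_N(h)\le e^{-h^2/200},\qquad e^{-Ch}\le\rho_E(h)\le e^{-h/24}.$$

**Proof.** Take $x^0=0$.

*Lower bounds.* For $\rho_N$, apply Theorem 2 with $\varepsilon=1/6$. Then $t^*=2\eta$ and $\kappa\le12h$.

For $\rho_E$, put $m=\lceil16h\rceil$ and $r=2m(2^{m+1}+m)$. Repeat the coloring argument of Theorem 1(a), using part (a) of Lemma 4 in place of part (b). It gives a set $\sigma$ with $|\sigma|\ge n/(2r)$ such that
$$|F_i(x)-F_i(0)-x_i|\le4KR^2/m\le\eta\qquad(i\in\sigma,\ x\in Q_\sigma).$$
The map $x\mapsto x-E_\sigma P_\sigma F(x)$ therefore sends $Q_\sigma$ into itself. Brouwer's theorem yields a solution of the equations in $\sigma$.

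*Upper bounds.* Let $\psi:\mathbb R\to[0,1]$ be the piecewise quadratic function that equals $0$ for $s\le0$, $8s^2$ on $[0,\frac14]$, $1-8(\frac12-s)^2$ on $[\frac14,\frac12]$, and $1$ for $s\ge\frac12$. Then $|\psi'|\le4$, and $\psi'$ is $16$-Lipschitz. For $\beta>0$ and $n\ge2$, put
$$S_i(x)=\frac1\beta\log\Big(\frac1{n-1}\sum_{j\ne i}e^{\beta x_j}\Big),\qquad v_i=\psi\circ S_i .$$

The gradient of $S_i$ is a probability vector, and its Hessian is $\beta$ times the corresponding covariance form. Hence $\|v_i'\|\le4$, and $v_i'$ is $(16+4\beta)$-Lipschitz. Both $v_i$ and $v_i'$ vanish on the $i$-th axis.

Call $\sigma$ *large* if $|\sigma|-1\ge e^{-\beta/2}(n-1)$. If $\sigma$ is large and $x_j\ge1$ for all $j\in\sigma$, then $S_i(x)\ge\frac12$. Consequently,
$$v_i(x)=1,\qquad v_i'(x)=0\qquad(i\in\sigma). \tag{3.1}$$

To bound $\rho_E$, take $\beta=h/12$ and $F_i(x)=x_i-1-2v_i(x)$. Here $\eta=1$ and $K\le32+8\beta\le h$, so the system lies in $\mathcal F(h)$. A solution of the equations in a large set $\sigma$ has $x_i\ge1$ on $\sigma$. By (3.1) it then has $x_i=3$ on $\sigma$, and so lies outside $\overline U(0,2)$. Letting $n\to\infty$ gives $\rho_E(h)\le e^{-h/24}$.

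To bound $\rho_N$, take $a=h/10\ge11$, $\beta=a^2$ and
$$F_i(x)=x_i-1-\frac{1+\sin\big(a(x_i-1)\big)}a\,v_i(x).$$
Again $\eta=1$, $F'(0)=I$ and $\varphi_i(t)=t-1$. The product rule gives
$$K\le a+8+\frac2a(16+4a^2)\le10a=h .$$

Let $\sigma$ be large, and let $A^\#$ be an outer inverse of $I$ whose null space is annihilated by $P_\sigma$. Then $A^\#$ is a projection, and $x^1=A^\#\mathbf 1$ with $\mathbf 1=(1,\dots,1)$. Since $\mathbf 1-x^1$ lies in the null space, $x^1_i=1$ on $\sigma$. By (3.1),
$$F_i(x^1)=-1/a\ne0\quad(i\in\sigma),\qquad P_\sigma F'(x^1)=0 .$$

Suppose that $F'(x^1)$ had an outer inverse $\Gamma$ with the same null space as $A^\#$. For every $y$, the vector $y-F'(x^1)\Gamma y$ would lie in that null space. Applying $P_\sigma$ would give $P_\sigma y=0$ for every $y$, which is absurd. So the method breaks down at $x^1$, which is not a solution. Letting $n\to\infty$ gives $\rho_N(h)\le e^{-\beta/2}=e^{-h^2/200}$. ∎

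**Case 2. Nonlinear restricted invertibility.** Assume (C1), and suppose that $\varphi_i'\ge\gamma>0$ on $[-R,R]$ for all $i$. Apply Theorem 1 with $\varepsilon=\gamma/2$. As in the uniqueness proof above, every decoupled set satisfies
$$\|P_\sigma(F(x)-F(y))\|\ge\tfrac\gamma2\,\|x-y\|\qquad(x,y\in Q_\sigma).$$
Thus invertibility along the $n$ coordinate segments implies invertibility on a full cube of the same radius and of dimension at least $n/(4r_0)$. Under (A), a bounded number of such cubes account for all the coordinates.

**Case 3. Operators between Banach spaces.** Let $F$ and $G$ map a ball of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. Take bounded linear maps $J:\mathbb R^n\to\mathcal X$ and $\Psi:\mathcal Y\to\mathbb R^n$ such that $\|J\|\le1$ and $\Psi F'(x^0)J$ has unit diagonal. Put
$$\widetilde F(z)=\Psi F(x^0+Jz),\qquad\widetilde G(z)=\Psi G(x^0+Jz).$$
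Then $J\widetilde F'(z)^\#_\sigma\Psi$ is an outer inverse of $F'(x^0+Jz)$ of rank $|\sigma|$. Method (1.2) with these outer inverses is the image of the finite-dimensional method under $z\mapsto x^0+Jz$.

If $F'$ is $K$-Lipschitz, then $\widetilde F$ satisfies (C1) with constants $\|\Psi\|\,\|F'(x^0)\|$ and $\|\Psi\|K$. Theorem 2 therefore applies whenever $\widetilde F$ and $\widetilde G$ satisfy (C2) and (C3).

For example, in $C[0,1]$ one may let $J$ be piecewise linear interpolation and $\Psi$ scaled evaluation at the nodes. If $\|\Psi\|$ stays bounded and (C2), (C3) hold with fixed constants, the method solves a fraction of the collocation equations that is independent of the mesh.

We end with three examples that show the role of the remaining hypotheses. In each of them $x^0=0$.

**Example 1. The dependence on $M$ is of the right order.** Let $M$ be a positive integer. Let $F$ be affine, with $F'$ block diagonal and each block the all-ones matrix of size $M+1$. Then (C1) holds with $K=0$. Every outer inverse has rank at most $\operatorname{rank}F'=n/(M+1)$.

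**Example 2. The constant $\mu$ cannot be measured on the axes.** Let
$$F_i(x)=x_i-1,\qquad G_i(x)=-\max_{j\ne i}|x_j| .$$
The map $G$ is $1$-Lipschitz, and $G_i$ vanishes on the $i$-th axis. Yet equations $i$ and $j$ together would give $x_i\ge1+x_j$ and $x_j\ge1+x_i$. No two equations have a common solution.

**Example 3. The maximum norm cannot be replaced by an $\ell_p$ norm with $1\le p<\infty$.** Take an even integer $q\ge p$ and
$$F_i(x)=x_i\Big(1-\sum_{j\ne i}x_j^q\Big)^2 .$$
For complex $z$ we have $\|F(z)\|_p\le\|z\|_p\,(1+\|z\|_p^q)^2$. By Cauchy's estimates, on each fixed $\ell_p$ ball $F'$ has a Lipschitz constant independent of $n$. Also $F'(0)=I$ and $\varphi_i(t)=t$.

An $\ell_p$ version of Theorem 2 would give one set $\sigma$ of proportional size that works for every constant $G$ with $\|G\|_p\le2$. But if $\sigma$ contains two indices $i$ and $j$, take $G\equiv-(e_i+e_j)$. Then $x^1=e_i+e_j$. At this point the $i$-th residual equals $-1$ and the $i$-th row of $F'$ vanishes, so the method breaks down. Hence no set with more than one element works.
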